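# Cascades of Passive Langevin and Gradient Algorithms: Cutoff and Gaussian Collapse of the Learned Reward

Claude

*Autonomous unpublished manuscript*

**Abstract.** A passive Langevin algorithm performs inverse reinforcement learning (IRL) by watching a stochastic gradient algorithm and sampling from the Gibbs measure of its reward. This paper analyzes cascades in which each Langevin or gradient algorithm learns only by watching its predecessor, through a Gaussian kernel of width $\sigma$ and with a gain $\beta$. We prove by averaging that the cascade obeys an explicit recursion, which has a phase transition at $\beta=1$. For $\beta\le1$, a Lipschitz reward survives any $o(\sigma^{-2})$ stages. For $\beta>1$, it is lost abruptly at depth $\log_\beta\sigma^{-2}$, and the cutoff profile is its Moreau envelope. Our main result is that for $\beta>1$, in every dimension and with no concavity assumption, the stationary laws approach a Gaussian at the sharp rate $\beta^{-\ell}$ in the depth $\ell$. Only the mean of this Gaussian depends on the reward. As consequences, the nonlinear power method for Gaussian convolution converges from every initial law, and the static $p$-adic string equation has no positive decaying solutions other than Gaussians.

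## I. Introduction

Krishnamurthy and Yin [1] showed that a passive observer can perform IRL in real time. The observer watches reinforcement learning (RL) agents that run stochastic gradient algorithms on a reward $R$, and feeds their moves through a kernel into a Langevin algorithm. The logarithm of the resulting stationary density estimates $R$.

The observer is itself a stochastic approximation algorithm, so it can be watched in turn. The closing section of [1] mentions the convergence of such cascades as a topic for later study. We take up that question: *if each algorithm in a long chain learns only by watching its predecessor, what remains of the reward at the far end?*

### A. Cascaded RL and IRL Algorithms

The cascade has stages $\ell=0,1,2,\dots$, all evolving in $\mathbb R^N$. Each is a *Langevin stage* ($\chi_\ell=1$) or a *gradient stage* ($\chi_\ell=0$). Given gradient estimates $g_k^\ell$, stage $\ell$ runs

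$$
\theta^\ell_{k+1}=\theta^\ell_k+d^\ell_k,\qquad d^\ell_k=\frac{\mu_\ell}{2}\,g^\ell_k+\chi_\ell\sqrt{\mu_\ell}\,w^\ell_k, \tag{1}
$$

where the $w_k^\ell$ are independent standard Gaussian vectors. A Langevin stage starts from a fixed point. A gradient stage works in runs of $M$ moves, and each run starts from a fresh draw from a known density $\pi$. Stage 0 is the gradient stage formed by the RL agents, with $g^0_k=\nabla R(\theta^0_k)+\xi_k$ and noise $\xi_k$.

Stage $\ell+1$ sees only the iterates and moves of stage $\ell$. It groups them into consecutive pools $I_0,I_1,\dots$. A pool consists of $L_\ell/\mu_\ell$ moves of a Langevin stage or $L_\ell$ runs of a gradient stage; we take $L_\ell$ and $1/\mu_\ell$ to be integers. Stage $\ell+1$ then forms

$$
\boxed{\;g^{\ell+1}_k=\frac{2\beta_\ell}{\mu_\ell}\,\frac{\sum_{i\in I_k}\gamma_{k,i}\,d^\ell_i}{\sum_{i\in I_k}\gamma_{k,i}},\qquad \gamma_{k,i}=\frac{K_\ell(\theta^{\ell+1}_k-\theta^\ell_i)}{\pi(\theta_i^\ell)^{1-\chi_\ell}},\;} \tag{2}
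$$

where $K_\ell$ is the density of $\mathcal N(0,\sigma_\ell^2I)$. This is the multi-kernel estimator of [1], with the restart density divided out when there is one. The observer converts moves into gradients using a nominal step size $\mu_\ell/\beta_\ell$. We call $\beta_\ell>0$ the *gain*.

We will show that, after averaging, stage $\ell$ follows the gradient of the function $F_\ell$ defined by $F_0=R$ and

$$
F_{\ell+1}=\begin{cases}\beta_\ell\log\big(K_\ell*e^{F_\ell}\big),&\chi_\ell=1,\\[2pt] \beta_\ell\,K_\ell*F_\ell,&\chi_\ell=0.\end{cases} \tag{3}
$$

A Langevin stage therefore samples from $p_\ell\propto e^{F_\ell}$. Put

$$
B_\ell=\prod_{j<\ell}\beta_j,\qquad s_\ell=\sum_{j<\ell}\sigma_j^2,\qquad t_\ell=\sum_{j<\ell}\chi_jB_j\sigma_j^2,\qquad v_\ell=\frac{t_\ell}{B_\ell}. \tag{4}
$$

The *learned reward* at depth $\ell$ is $R_\ell=F_\ell/B_\ell$.

**Informal Statement of Result.** *Suppose the gains exceed one and Langevin stages recur regularly. For every confining reward $R$, there is a point $m\in\mathbb R^N$ such that*

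$$
\big\|p_\ell-\mathcal N(m,v_\ell I)\big\|_{\rm TV}\le C/B_\ell . \tag{5}
$$

The variance $v_\ell$ does not involve $R$. Thus a deep cascade retains a single point of the reward, however many modes the reward has. Theorem 5 is the formal statement.

### B. Context and Discussion

(i) *Passive IRL.* Weak convergence of passive Langevin and multi-kernel algorithms is proved in [1], [2]. Snow and Krishnamurthy [3] give finite-sample bounds. In [4], the kernel is replaced by Malliavin weights computed from an observed Langevin diffusion. These works concern one observer and one observed process. We know of no earlier analysis of longer cascades.

(ii) *Gains and kernel widths.* An unknown gain is already present in [1], where the observer does not know the agents' step size. For one observer it merely rescales the reward. The same holds for a cascade if the kernel widths are first sent to zero. An implemented kernel has positive width, however, and then a persistent excess gain reduces the usable depth from polynomial to logarithmic in $1/\sigma$.

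(iii) *Smoothing and sharpening.* For identical Langevin stages, (3) reads $p_{\ell+1}\propto(K*p_\ell)^\beta$. This is Boyd's power method [5] for the norm of Gaussian convolution from $L^{1+1/\beta}$ to $L^{1+\beta}$. Lieb [6] proved that the maximizers for this norm are Gaussian, which does not exclude other fixed points. The fixed point equation is also the static $p$-adic string equation, whose Gaussian solutions are known [7].

The closest dynamical results we know are those of Alfaro and Carles [8] for the continuous-time analogue, the heat equation with nonlinearity $u\log u$. They prove convergence to the steady state for suitable Gaussian data, and growth or decay for wider classes of data. For the discrete iteration, we obtain the limiting shape and the rate for all initial laws.

(iv) *Model collapse.* Generative models trained on their predecessors' output lose information, in part through sampling error [9]. The collapse in (5) occurs with infinite pools, and the variance stays bounded away from zero.

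(v) *Origins of the tools.* Recursion (3) has the form of the Parisi recursion, and our backward chain is the discrete version of the optimally controlled process used in that theory [10]. Lemma 1 contains versions of Tweedie's formula [11] and Hamilton's gradient estimate [12]. The weighted coupling in Sec. V follows Hairer and Mattingly [13]. The one-step upper bound in Sec. IV is the Bobkov–Götze form [15] of Talagrand's inequality [14]. The relation between Gaussian smoothing of $e^{BR}$ and the Moreau envelope is classical; see, for example, [16].

### C. Organization

1. Sec. II explains the argument informally and gives three examples.
2. Sec. III derives recursion (3) from algorithm (1)–(2).
3. Sec. IV bounds the learned reward at every depth and proves the cutoff.
4. Sec. V proves the Gaussian collapse (5).

## II. Informal Proof and Examples

### A. Informal Proof of Main Result (5)

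This subsection is motivation only. The formal proofs do not rely on it.

*Step I.* A Langevin stage visits $\theta$ with frequency $p_\ell(\theta)$, and its mean move there is proportional to $\nabla\log p_\ell(\theta)$. So (2) averages to

$$
\beta_\ell\,\frac{K_\ell*(p_\ell\nabla\log p_\ell)}{K_\ell*p_\ell}=\beta_\ell\nabla\log(K_\ell*p_\ell).
$$

For a gradient stage, the factor $1/\pi$ cancels the visiting frequency and leaves $\beta_\ell K_\ell*\nabla F_\ell$. This gives (3).

*Step II.* Start from a point $X_\ell=x$ at stage $\ell$. Choose a point $X_{\ell-1}$ of the preceding stage according to the kernel weights, and continue back to $X_0$. It turns out that

$$
\nabla F_\ell(x)=\frac{\mathbb E[X_0\mid X_\ell=x]-x}{v_\ell}.
$$

So $p_\ell$ is nearly Gaussian if this backward chain forgets its starting point.

The difficulty is that the chain's transitions depend on the unknown functions $F_j$. We first show that the chain rarely moves to points of appreciably lower reward, which bounds the conditional mean above. Its transitions are then comparable to those of a stable Gaussian autoregression, and a coupling shows that it forgets.

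### B. Examples

*Example 1. Quadratic reward.* For $R(x)=-|x-z|^2/(2\tau)$, direct calculation gives
$$p_\ell=\mathcal N\big(z,(v_\ell+\tau/B_\ell)I\big).$$
Hence the rate in (5) cannot be improved.

*Example 2. Two equal modes.* If $R$ is even, so is every $F_\ell$, and therefore $m=0$. For a symmetric double-peaked reward, the two modes eventually merge into one Gaussian centered in the valley between them.

*Example 3. Gain below one.* Let $R(x)=-\sqrt{1+|x|^2}$, with constant width and constant gain $\beta<1$. By Corollary 4, if $\theta\sim p_\ell$, the law of $\beta^\ell\theta$ converges to the density proportional to $e^{-|x|}$. So Gaussian collapse fails for gains below one.

## III. Weak Convergence Analysis of the Cascade

**Notation.** Put $V_\ell=\sup R-R_\ell$. Define the backward transition kernel

$$
Q_\ell(x,dy)=K_\ell(x-y)\exp\big\{\chi_\ell B_\ell\big(V_{\ell+1}(x)-V_\ell(y)\big)\big\}\,dy. \tag{6}
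$$

By (3), this is the probability measure proportional to $K_\ell(x-y)e^{\chi_\ell F_\ell(y)}dy$. The *backward chain* from $(\ell,x)$ starts at $X_\ell=x$ and draws $X_j\sim Q_j(X_{j+1},\cdot)$ for $j=\ell-1,\dots,0$. Finally, let

$$
m_\ell(x)=x+t_\ell\nabla R_\ell(x)=x+v_\ell\nabla F_\ell(x). \tag{7}
$$

Results about recursion (3) alone allow either value of $\chi_0$.

### A. Assumptions

**(A1)** $R$ is continuously differentiable and bounded above, and $|\nabla R(x)|\le C(1+|x|)$.

**(A2)** $\pi$ is continuous and positive. The $\xi_k$ are i.i.d. with mean zero. All noises and restart points are mutually independent.

**(A3)** $e^{F_\ell}$ is integrable for every Langevin stage $\ell$.

*Remark.* By Jensen's inequality, both types of stage satisfy

$$
e^{F_{\ell+1}/\beta_\ell}\le K_\ell*e^{F_\ell}. \tag{8}
$$

Hence (A3) holds if $R(x)\le C-c|x|$ for some $c>0$. Under (A1), it also holds if $e^R$ is integrable and all gains are at least one.

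We will use Talagrand's inequality [14]: any $X$ with law $Q$ can be coupled with $X'\sim\mathcal N(x,\sigma^2I)$ so that

$$
\mathbb E|X-X'|^2\le2\sigma^2\,\mathrm{KL}\big(Q\,\|\,\mathcal N(x,\sigma^2I)\big). \tag{9}
$$

**Lemma 1.** *Assume (A1). Then each $F_\ell$ satisfies (A1), $F_\ell$ is smooth for $\ell\ge1$, and $V_\ell\ge0$. Let $X\sim Q_\ell(x,\cdot)$, and let $\mathrm{KL}$ be the relative entropy of its law with respect to $\mathcal N(x,\sigma_\ell^2I)$. Then:*

(a) $m_{\ell+1}(x)=\mathbb E\,m_\ell(X)$.

(b) $V_{\ell+1}(x)=\mathbb E\,V_\ell(X)+\mathrm{KL}/B_\ell$.

(c) $\mathbb E|X-x|^2\le4\sigma_\ell^2\big(N+B_\ell V_{\ell+1}(x)\big)$.

(d) $t_\ell|\nabla V_\ell|^2\le2V_\ell$.

(e) $\nabla m_{\ell+1}(x)=\sigma_\ell^{-2}\operatorname{Cov}(m_\ell(X),X)$, *and for* $\ell\ge1$,
$$
t_{\ell+1}\nabla m_{\ell+1}(x)=t_\ell\,\mathbb E\,\nabla m_\ell(X)+\chi_\ell B_\ell\operatorname{Cov}\big(m_\ell(X)\big).
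$$

**Proof.** Let $K$ be the $\mathcal N(0,\sigma^2I)$ density, and let $u\ge0$ be bounded and not almost everywhere zero. If $X$ has density proportional to $K(x-y)u(y)$, Jensen's inequality gives

$$
\exp\Big(\frac{\mathbb E|X-x|^2}{4\sigma^2}\Big)\le\mathbb E\exp\Big(\frac{|X-x|^2}{4\sigma^2}\Big)\le\frac{2^{N/2}\sup u}{K*u(x)}. \tag{10}
$$

Since $K*u(x)\ge e^{-C(1+|x|^2)}$, the gradient $\nabla\log K*u(x)=(\mathbb EX-x)/\sigma^2$ grows at most linearly. Thus $\log K*u$ is smooth and satisfies (A1). Convolution with $K$ also preserves (A1) and yields a smooth function. This proves the regularity claims by induction. Also $R_{\ell+1}\le\sup R_\ell$, so $V_\ell\ge0$.

Part (b) follows from (3) and (6). Part (c) is (10) with $u=e^{\chi_\ell F_\ell}$.

Differentiating either factor of the convolution in (3) gives

$$
\nabla R_{\ell+1}(x)=\mathbb E\,\nabla R_\ell(X),\qquad \mathbb EX-x=\chi_\ell B_\ell\sigma_\ell^2\,\nabla R_{\ell+1}(x). \tag{11}
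$$

These imply (a), because $t_{\ell+1}=t_\ell+\chi_\ell B_\ell\sigma_\ell^2$.

Part (d) holds at $\ell=0$, where $t_0=0$. If it holds at $\ell$, then (b), (9) and (11) give
$$
2V_{\ell+1}(x)\ge t_\ell\,\mathbb E|\nabla R_\ell(X)|^2+\frac{|\mathbb EX-x|^2}{B_\ell\sigma_\ell^2}\ge t_{\ell+1}|\nabla R_{\ell+1}(x)|^2 .
$$

For (e), differentiating the Gaussian factor in (a) gives the first formula. In particular, $\nabla m_\ell$ has polynomial growth for $\ell\ge1$. We may therefore substitute $y=x+z$ in (a) and differentiate the other factors, which gives
$$
\nabla m_{\ell+1}(x)=\mathbb E\,\nabla m_\ell(X)+\chi_\ell B_\ell\operatorname{Cov}\big(m_\ell(X),\nabla R_\ell(X)\big).
$$
Multiply this by $t_\ell$, add $\chi_\ell B_\ell\sigma_\ell^2$ times the first formula, and use (7). ∎

### B. Main Result and Proof

Call stage $\ell$ *ideal* if it runs (1) with $g_k^\ell=\nabla F_\ell(\theta_k^\ell)$.

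**Theorem 2.** *Assume (A1)–(A3) and fix $\ell\ge1$. Take the limits*
$$\mu_0\to0,\quad L_0\to\infty,\quad\dots,\quad\mu_{\ell-1}\to0,\quad L_{\ell-1}\to\infty$$
*in this order. Then the finite-dimensional distributions of $(\theta^\ell_k,d^\ell_k)_{k\ge0}$ converge to those of the ideal stage.*

*If stage $\ell$ is a Langevin stage and afterwards $\mu_\ell\to0$, the interpolated process $\theta^\ell_{\lfloor t/\mu_\ell\rfloor}$ converges weakly to the solution of*

$$
d\theta(t)=\tfrac12\nabla F_\ell(\theta(t))\,dt+dW(t), \tag{12}
$$

*whose stationary density is $p_\ell$.*

**Proof.** We use two standard facts about (12), whose drift is smooth with linear growth by Lemma 1. First, its Euler scheme converges in probability, uniformly on bounded time intervals [17]. Second, from every starting point its law converges to $p_\ell$ in total variation [18, Theorem 2.1]. Consequently, time averages of bounded measurable functions converge almost surely to their $p_\ell$-means.

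*Step 1. Reduce to one link.* Fix the parameters downstream of a stage $j$. Finitely many iterates of stage $\ell$ are then a continuous function of finitely many iterates and moves of stage $j$, and of independent randomness. By the continuous mapping theorem and induction, it suffices to prove the following claim: if stage $j$ is ideal, or $j=0$, then stage $j+1$ converges to the ideal stage as $\mu_j\to0$ and then $L_j\to\infty$. We drop the index $j$.

*Step 2. Observing a gradient stage.* Let $\vartheta_n\sim\pi$ be the starting point of run $n$. As $\mu\to0$, every iterate in that run tends to $\vartheta_n$. The estimate (2) at a point $x$ therefore converges, locally uniformly in $x$, to
$$
\beta\,\frac{L^{-1}\sum_nK(x-\vartheta_n)\pi(\vartheta_n)^{-1}\big(\nabla F(\vartheta_n)+\bar\xi_n\big)}{L^{-1}\sum_nK(x-\vartheta_n)\pi(\vartheta_n)^{-1}}.
$$
The sums are over the $L$ runs in the pool. Here $\bar\xi_n$ is the average noise in run $n$, and it is zero for $j>0$.

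The summands are i.i.d. and continuous in $x$, and their suprema over compact sets are integrable. By the uniform law of large numbers, the expression converges in probability, locally uniformly, to $\beta K*\nabla F=\nabla F_{j+1}$. Induction over the iterations of stage $j+1$ proves the claim.

*Step 3. Observing a Langevin stage.* Realize the ideal stage as the Euler scheme of (12), driven by $W$. Include the randomness of stage $j+1$ in the initial $\sigma$-algebra. Its $k$th iterate is then measurable at time $kL$, when the $k$th pool begins.

Let $\mu\to0$, and suppose this iterate converges in probability to $x_k$. Since $K$ is bounded and Lipschitz, Euler convergence and the Itô isometry show that (2) converges in probability to
$$
\beta\,\frac{L^{-1}\int K(x_k-\theta(t))\,\big[\nabla F(\theta(t))\,dt+2\,dW(t)\big]}{L^{-1}\int K(x_k-\theta(t))\,dt},
$$
where the integrals run over $[kL,(k+1)L]$. By induction, this holds for every $k$.

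Now let $L\to\infty$. The stochastic integral term has second moment $O(1/L)$. For $x$ in a compact set, $K(x-\theta)$ and $K(x-\theta)\nabla F(\theta)$ are bounded and Lipschitz in $x$, uniformly in $\theta$. Their time averages thus converge, locally uniformly in $x$, to $K*p$ and $K*(p\nabla F)=\nabla K*p$. The limiting estimate is $\beta\nabla\log K*p=\nabla F_{j+1}$, and another induction on $k$ proves the claim.

The last assertion of the theorem is Euler convergence for the ideal stage. ∎

## IV. Cutoff Analysis of the Learned Reward

We compare $R_\ell$ with the heat flow and the upper Moreau envelope,
$$
P_sf(x)=\mathbb E f(x+\sqrt s\,Z),\qquad H_tf(x)=\sup_z\Big\{f(x+z)-\frac{|z|^2}{2t}\Big\}.
$$
Here $Z$ is standard Gaussian, $H_0f=f$ and $H_\infty f=\sup f$.

### A. Main Result

**Theorem 3.** *Assume (A1). For arbitrary gains, widths and stage types,*

$$
H_{t_\ell}P_{s_\ell}R\ \le\ R_\ell\ \le\ P_{s_\ell}H_{t_\ell}R. \tag{13}
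$$

*If $R$ is $\Lambda$-Lipschitz, then*

$$
|R_\ell-H_{t_\ell}R|\le\Lambda\sqrt{Ns_\ell},\qquad 0\le R_\ell-P_{s_\ell}R\le\Lambda^2t_\ell/2. \tag{14}
$$

*If $R(x)\ge b-|x-z|^2/(2\tau)$ for all $x$, where $\tau>0$, then*

$$
R_\ell(x)\ge b-\frac N2\sum_{j<\ell}\frac{\sigma_j^2}{\tau+t_j}-\frac{|x-z|^2}{2(\tau+t_\ell)}. \tag{15}
$$

**Corollary 4.** *Let $R$ be $\Lambda$-Lipschitz and satisfy (A1) and $R(x)\le C-c|x|$. Let $\beta_\ell=\beta$ and $\sigma_\ell=\sigma\le1$. Suppose that any $G$ consecutive stages include a Langevin stage. The constants below do not depend on $\sigma$ or $\ell$.*

1. *If $\beta<1$, then $\|R_\ell-P_{\ell\sigma^2}R\|_\infty\le C\sigma^2$ at every depth. Moreover, $p_\ell$ is within $C\sigma\sqrt\ell\,\beta^\ell$ in total variation of the Gibbs law proportional to $e^{B_\ell R}$.*
2. *If $\beta\le1$, then $R_\ell\to R$ uniformly whenever $\ell\sigma^2\to0$.*
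3. *If $\beta>1$, put $\ell_\sigma=\log_\beta\sigma^{-2}$. Then $t_\ell\asymp\beta^{\ell-\ell_\sigma}$ for $\ell\ge G$. If $\sigma\to0$ and $\ell$ varies so that $t_\ell\to t\in[0,\infty]$, then $R_\ell\to H_tR$ locally uniformly.*

*Remark.* In case 3, the learned reward tends to $R$ when $\ell-\ell_\sigma\to-\infty$, and to a constant when $\ell-\ell_\sigma\to+\infty$. The transition window has bounded width. Halving the kernel width delays it by only $2\log_\beta2$ stages.

### B. Proof of Theorem 3 and Corollary 4

We first prove the one-step bound

$$
H_{t_{\ell+1}-t_\ell}P_{\sigma_\ell^2}R_\ell\ \le\ R_{\ell+1}\ \le\ P_{\sigma_\ell^2}H_{t_{\ell+1}-t_\ell}R_\ell. \tag{16}
$$

For a gradient stage, both inequalities are equalities. For a Langevin stage, write $B=B_\ell$ and $\sigma=\sigma_\ell$. Shifting the Gaussian by $z$ gives
$$
e^{BR_{\ell+1}(x)}=\mathbb E\exp\Big\{BR_\ell(x+z+\sigma Z)-\frac{z\cdot Z}{\sigma}-\frac{|z|^2}{2\sigma^2}\Big\}.
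$$
Jensen's inequality and a supremum over $z$ give the lower bound. For the upper bound, use Lemma 1(b) and the coupling (9):
$$
R_{\ell+1}(x)\le\mathbb E\Big[R_\ell(X)-\frac{|X-X'|^2}{2B\sigma^2}\Big]\le\mathbb E\,H_{B\sigma^2}R_\ell(X').
$$

Both $P$ and $H$ are order-preserving semigroups. Also $H_tP_s\le P_sH_t$, since a supremum of expectations is at most the expectation of the supremum. Iterating (16) and reordering the operators proves (13).

Both semigroups preserve Lipschitz constants. For $\Lambda$-Lipschitz $f$, we have $|P_sf-f|\le\Lambda\sqrt{Ns}$ and $f\le H_tf\le f+\Lambda^2t/2$. This gives (14).

The operator $H_tP_s$ maps $-|x-z|^2/(2\tau)$ to $-Ns/(2\tau)-|x-z|^2/(2(\tau+t))$. So (15) follows by induction from the lower bound in (16). This proves Theorem 3.

For the corollary, if $\beta<1$ then $t_\ell\le\sigma^2/(1-\beta)$. Then (14) gives the first claim and also $\|F_\ell-B_\ell R\|_\infty\le C\sigma\sqrt\ell\,\beta^\ell$. Gibbs laws whose exponents differ by at most $\epsilon$ are within $2\epsilon$ in total variation, which completes case 1. Case 2 follows from (14) and $t_\ell\le s_\ell=\ell\sigma^2$.

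In case 3, (4) gives $t_\ell\asymp\sigma^2\beta^\ell$ for $\ell\ge G$. If $t<\infty$, then $\ell\le\ell_\sigma+O(1)$, so $s_\ell\to0$. Now apply (14) and $\|H_{t_\ell}R-H_tR\|_\infty\le\Lambda^2|t_\ell-t|/2$.

For $t=\infty$, let $\theta^*$ maximize $R$. Apply (15) with $z=\theta^*$, $\tau=\sigma$ and $b=\max R-\Lambda^2\sigma/2$. Each term of the sum with $j\le G+\log_\beta(1/\sigma)$ is at most $\sigma$, and the remaining terms total $O(\sigma)$. Hence, for every $\ell$,

$$
0\le\max R-R_\ell(x)\le C\sigma\log\frac2\sigma+\frac{|x-\theta^*|^2}{2(\sigma+t_\ell)}. \tag{17}
$$

This completes case 3. ∎

## V. Gaussian Collapse of Deep Cascades

We now keep the kernel widths bounded away from zero and let the depth grow.

### A. Assumptions

**(B1)** (A1) holds, and $R(x)\to-\infty$ as $|x|\to\infty$.

**(B2)** $1<\underline\beta\le\beta_\ell\le\bar\beta$ and $0<\underline\sigma\le\sigma_\ell\le\bar\sigma$. Any $G$ consecutive stages include a Langevin stage.

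*Remarks.* (B1) imposes no concavity and no rate of decay. (B2) covers both pure Langevin cascades and alternating gradient–Langevin cascades. It implies $t_\ell\asymp B_\ell$ and $v_\ell\asymp1$ for $\ell\ge G$.

In this section, positive constants $c,C$ may depend on $R$, $N$ and the bounds in (B2), but not on the stage or the position.

### B. Main Result

**Theorem 5.** *Assume (B1) and (B2). There exists $m\in\mathbb R^N$ such that the following hold for all $\ell\ge G$.*

1. *For $|x|\le\ell$,*
$$
\Big|\nabla F_\ell(x)+\frac{x-m}{v_\ell}\Big|\le\frac{C(1+|x|)}{B_\ell},\qquad\Big\|\nabla^2F_\ell(x)+\frac I{v_\ell}\Big\|\le\frac C{B_\ell}.
$$
2. *If $e^R$ is integrable, then $\|p_\ell-\mathcal N(m,v_\ell I)\|_{\rm TV}\le C/B_\ell$.*

Statement 1 says that a deep stage of either type sees an almost exactly quadratic reward. Statement 2 describes the samples produced by a deep Langevin stage.

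**Corollary 6.** *Let $\beta>1$, and let $K$ be the $\mathcal N(0,\sigma^2I)$ density.*

1. *For every probability measure $p_0$ on $\mathbb R^N$, there is a point $m$ such that the iteration $p_{\ell+1}\propto(K*p_\ell)^\beta$ satisfies*
$$
\Big\|p_\ell-\mathcal N\Big(m,\frac{\sigma^2}{\beta-1}I\Big)\Big\|_{\rm TV}=O(\beta^{-\ell}).
$$
2. *Every continuous, nonzero $\Phi\ge0$ that vanishes at infinity and solves $\Phi=K*\Phi^\beta$ has the form*
$$
\Phi(x)=\beta^{N/(2\beta-2)}\exp\Big(-\frac{(\beta-1)|x-m|^2}{2\beta\sigma^2}\Big).
$$

For $\beta=p$ and $\sigma^2=\log p$, the equation in statement 2 is the static $p$-adic string equation in integral form. Its Gaussian solutions appear in [7, Sec. 5].

### C. Proof of Theorem 5

Subtracting a constant from $R$ changes each $F_\ell$ by a constant. So assume $\max R=0$, which gives $F_\ell=-B_\ell V_\ell\le0$. The proof has six steps.

**Step 1. Crude bounds.** By (A1), $R(x)\ge-C-|x|^2/(2\tau)$ for some $\tau>0$. Since $\tau+t_j\ge cB_j$, the sum in (15) is bounded. This gives the first bound below. The others follow from Lemma 1(c), (d) and (e):

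$$
\begin{aligned}
V_\ell(x)&\le C(1+|x|^2/B_\ell),&\qquad \int|y|^2Q_\ell(x,dy)&\le C(B_\ell+|x|^2),\\
|m_\ell(x)|^2&\le C(B_\ell+|x|^2),&\|\nabla m_\ell(x)\|&\le C(B_\ell+|x|^2).
\end{aligned}\tag{18}
$$

Next, for every $A>0$ there is an $r_A$, independent of $\ell$, such that

$$
V_\ell(x)\le A\quad\Longrightarrow\quad|x|\le r_AB_\ell^{1/2}. \tag{19}
$$

To prove this, run the backward chain from $(\ell,x)$. Lemma 1(b) gives $\mathbb EV_j(X_j)\le A$ for all $j\le\ell$. Lemma 1(c) then gives
$$
\mathbb E|X_0-x|\le C\sum_{j<\ell}(1+AB_j)^{1/2}\le C_AB_\ell^{1/2}.
$$
By Markov's inequality, with positive probability both $V_0(X_0)\le3A$ and $|X_0-x|\le3C_AB_\ell^{1/2}$. The set $\{V_0\le3A\}$ is bounded by (B1), so (19) follows.

**Step 2. Bound $m_\ell$ uniformly.** We show that for each $a>0$ there is a constant $C_a$, independent of $\ell$, with

$$
|m_\ell(x)|\le C_a\qquad\text{for }|x|\le aB_\ell^{1/2}. \tag{20}
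$$

Constants in this step may depend on $a$. The case $\ell=0$ is trivial. Put $\epsilon_j=B_j^{-1/3}$. By (18), we can choose $A$ so that $V_\ell(x)+\sum_{j\ge0}\epsilon_j\le A$ for all $\ell$ and all $x$ in (20).

Run the backward chain from $(\ell,x)$. Call its step from $X_{j+1}$ to $X_j$ *bad* if
$$V_j(X_j)>V_{j+1}(X_{j+1})+\epsilon_j.$$
We claim that, given $X_{j+1}=y$ with $V_{j+1}(y)\le A$, this step is bad with probability at most $C\exp(-cB_j^{1/3})$. By enlarging $C$, we may assume $j\ge G$.

If $\chi_j=1$, then (6) gives $\mathbb E\exp\{B_j(V_j(X_j)-V_{j+1}(y))\}=1$. Markov's inequality bounds the probability by $\exp(-B_j^{2/3})$.

If $\chi_j=0$, then $X_j=y+\sigma_jZ$ and $V_{j+1}(y)=\mathbb EV_j(X_j)$. By Lemma 1(d), $\sqrt{V_j}$ is Lipschitz with constant $(2t_j)^{-1/2}$. Comparing $X_j$ with an independent copy and using Jensen's inequality, we get
$$
\sqrt{V_j(X_j)}\le\sqrt{V_{j+1}(y)}+CB_j^{-1/2}(1+|Z|).
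$$
In a bad step, the two square roots differ by at least $\epsilon_j/(2\sqrt{A+1})$. This forces $1+|Z|\ge cB_j^{1/6}$, and the claim follows.

Let $J$ be the index $j$ of the first bad step, with $J=0$ if there is none. By Lemma 1(a), $m_j(X_j)$ is a martingale as $j$ decreases. Optional stopping gives $m_\ell(x)=\mathbb E\,m_J(X_J)$.

The event $\{J\le j\}$ is determined by $X_\ell,\dots,X_{j+1}$, and on it $V_{j+1}(X_{j+1})\le A$. The claim, together with (18) and (19), therefore gives
$$
\mathbb P(J=j)\le Ce^{-cB_j^{1/3}},\qquad\mathbb E\big[|m_j(X_j)|^2;\,J\le j\big]\le CB_j.
$$
For $j=0$, the first bound holds trivially after enlarging $C$. By the Cauchy–Schwarz inequality,
$$
|m_\ell(x)|\le C\sum_{j\ge0}B_j^{1/2}e^{-cB_j^{1/3}/2}<\infty .
$$
This proves (20).

**Step 3. Compare the backward kernel with a Gaussian.** For $\ell\ge G$, put $\rho_\ell=t_\ell/t_{\ell+1}\in[c,1]$. We show that

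$$
Q_\ell(x,dy)\le Ce^{-c|y-\rho_\ell x|^2}dy\qquad\text{for }|x|\le B_\ell^{1/2}. \tag{21}
$$

For a gradient stage, $\rho_\ell=1$ and this is immediate. For a Langevin stage, let $q$ be the density of $Q_\ell(x,\cdot)$.

By (6) and (18), $q(y)\le e^{CB_\ell}K_\ell(x-y)$. If $a\ge2$ is a large enough constant, then $q(y)\le C\exp(-|y|^2/(16\bar\sigma^2))$ for $|y|\ge aB_\ell^{1/2}$. This gives (21) for such $y$.

Inside the ball $|y|\le aB_\ell^{1/2}$, equation (7) and the identity $\rho_\ell=v_\ell/(v_\ell+\sigma_\ell^2)$ give
$$
\nabla\log q(y)=-\frac{y-\rho_\ell x}{\rho_\ell\sigma_\ell^2}+\frac{m_\ell(y)}{v_\ell}.
$$
The last term is bounded by (20). With $z=\rho_\ell x$, it follows that
$$
\Big|\log\frac{q(y)}{q(z)}+\frac{|y-z|^2}{2\rho_\ell\sigma_\ell^2}\Big|\le C|y-z|.
$$
Integrating $q$ over $|y-z|\le1$ shows that $q(z)\le C$. Hence (21) holds inside the ball too.

**Step 4. Show that the chain forgets its starting point.** Gradient stages do not contract, so we use norms that spread the contraction over all stages. Put
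$$
\lambda_\ell=\sum_{j\ge\ell}\frac{t_\ell}{t_j},\qquad|x|_\ell=\frac{|x|}{\lambda_\ell},\qquad D_\ell=\{x:|x|_\ell\le\ell\}.
$$
Then $1\le\lambda_\ell\le C$ and $\lambda_\ell=1+\rho_\ell\lambda_{\ell+1}$. Consequently $|\rho_\ell x|_\ell\le\rho|x|_{\ell+1}$, where $\rho=1-1/\sup_j\lambda_j<1$.

From now on, $\ell$ is large enough that $D_{\ell+1}\subset\{|x|\le B_\ell^{1/2}\}$. The finitely many other values only affect the constants. For $x\in D_{\ell+1}$ and $X\sim Q_\ell(x,\cdot)$, (21) gives

$$
\mathbb E|X|_\ell\le\rho|x|_{\ell+1}+C_1,\qquad\mathbb E\big[B_\ell+|X|^2;\,X\notin D_\ell\big]\le Ce^{-c\ell^2}. \tag{22}
$$

The second bound holds because $X\notin D_\ell$ forces $|X-\rho_\ell x|\ge\ell-\rho(\ell+1)$, while $B_\ell\le\bar\beta^\ell$.

Take $x,x'\in D_{\ell+1}$, and put $u=|x|_{\ell+1}+|x'|_{\ell+1}$ and $S=4C_1/(1-\rho)$. Let $(X,X')$ be a maximal coupling of $Q_\ell(x,\cdot)$ and $Q_\ell(x',\cdot)$. Their likelihood ratio is
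$$
\frac{dQ_\ell(x',\cdot)}{dQ_\ell(x,\cdot)}(y)=\frac{e^{\zeta\cdot y}}{\mathbb Ee^{\zeta\cdot X}},\qquad\zeta=\frac{x'-x}{\sigma_\ell^2}.
$$
Suppose $u\le S$. By (21), the denominator is bounded, and $X$ lies in a fixed ball with probability at least $1/2$. On that ball the numerator is bounded below. Thus $\mathbb P(X\ne X')\le1-\epsilon$ for some $\epsilon>0$ independent of $\ell,x,x'$.

Set $\eta=\epsilon/(4C_1)$ and
$$
\delta_\ell=\sup_{y,y'\in D_\ell}\frac{|m_\ell(y)-m_\ell(y')|}{1+\eta|y|_\ell+\eta|y'|_\ell}.
$$
For any value of $u$, Lemma 1(a), (18) and (22) give
$$
|m_{\ell+1}(x)-m_{\ell+1}(x')|\le\delta_\ell\big[\mathbb P(X\ne X')+\eta\rho u+2\eta C_1\big]+Ce^{-c\ell^2}.
$$
If $u\le S$, the bracket is at most $1-\epsilon/2+\eta\rho u$. If $u>S$, it is at most $1+\eta u(1+\rho)/2$. In both cases it is at most $\kappa(1+\eta u)$ for a constant $\kappa\in(0,1)$.

Hence $\delta_{\ell+1}\le\kappa\delta_\ell+Ce^{-c\ell^2}$, so $\delta_\ell\le C\kappa^\ell$. In particular,

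$$
\omega_\ell:=\sup_{y,y'\in D_\ell}|m_\ell(y)-m_\ell(y')|\le C\ell\kappa^\ell. \tag{23}
$$

**Step 5. Obtain the sharp rate.** Put $h_\ell=\sup_{D_\ell}\|\nabla m_\ell\|$. Since $D_\ell$ is a ball of radius $O(\ell)$, we have $\omega_\ell\le C\ell h_\ell$. Multiplying by (23) gives $\omega_\ell^2\le C\ell^2\kappa^\ell h_\ell$.

Apply the second formula of Lemma 1(e) at $x\in D_{\ell+1}$. Bound the covariance by $\mathbb E|m_\ell(X)-m_\ell(0)|^2$, and use (18) and (22) on the event $X\notin D_\ell$. This gives
$$
t_{\ell+1}h_{\ell+1}\le t_\ell h_\ell+B_\ell\omega_\ell^2+Ce^{-c\ell^2}\le\big(1+C\ell^2\kappa^\ell\big)\,t_\ell h_\ell+Ce^{-c\ell^2}.
$$
Both error sequences are summable. Therefore $t_\ell h_\ell$ is bounded, that is, $h_\ell\le C/B_\ell$.

Taking $X\sim Q_\ell(0,\cdot)$ in Lemma 1(a), we obtain
$$
|m_{\ell+1}(0)-m_\ell(0)|\le h_\ell\,\mathbb E|X|+Ce^{-c\ell^2}\le C/B_\ell.
$$
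So $m_\ell(0)$ converges to a point $m$, with $|m_\ell(0)-m|\le C/B_\ell$. Since $D_\ell$ contains $\{|x|\le\ell\}$, we have $|m_\ell(x)-m|\le C(1+|x|)/B_\ell$ on that ball. Statement 1 now follows from (7).

**Step 6. Pass to total variation.** Put
$$
f_\ell(x)=e^{F_\ell(x)-F_\ell(0)},\qquad\phi_\ell(x)=\exp\frac{|m|^2-|x-m|^2}{2v_\ell}.
$$
Since $\int\phi_\ell\ge c$, it suffices to show $\|f_\ell-\phi_\ell\|_1\le C/B_\ell$. Let $A$ be a large constant and $a=r_A$ as in (19). We treat three regions.

- For $|x|\le\ell$, statement 1 gives $|\log(f_\ell/\phi_\ell)|\le C(1+|x|^2)/B_\ell$, which is at most 1 for large $\ell$. This region contributes at most $C/B_\ell$.

- For $\ell<|x|\le aB_\ell^{1/2}$, (7) and (20) give $f_\ell(x)\le\exp\{(C_a|x|-|x|^2/2)/v_\ell\}$. The integral of $f_\ell$ over this region is $O(e^{-c\ell^2})$. So is the integral of $\phi_\ell$ over all of $\{|x|>\ell\}$.

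- For $|x|>aB_\ell^{1/2}$, (19) gives $F_\ell(x)<-AB_\ell$. Together with (8), this yields
$$
e^{F_\ell(x)}\le e^{-(1-1/\underline\beta)AB_\ell}\,\big(K_{\ell-1}*e^{F_{\ell-1}}\big)(x).
$$
Since $F_j\le0$ and the gains exceed one, (8) also shows that $\int e^{F_j}\le\int e^R$ for all $j$. By (18), $e^{-F_\ell(0)}\le e^{CB_\ell}$, with $C$ independent of $A$. For $A$ large enough, the integral of $f_\ell$ over this region is therefore $O(e^{-B_\ell})$.

This proves statement 2. ∎

### D. Proof of Corollary 6

Take every stage to be a Langevin stage with gain $\beta$ and width $\sigma$. Then $v_\ell=(1-\beta^{-\ell})\sigma^2/(\beta-1)$.

For statement 1, put $R=\beta\log(K*p_0)$. Then $R\to-\infty$ and $e^R$ is integrable. Splitting $K$ into two Gaussian kernels writes $K*p_0$ as a Gaussian convolution of a bounded function, so (A1) follows from the argument at (10). Theorem 5 applies, with the index shifted by one. Replacing $v_\ell$ by its limit costs $O(\beta^{-\ell})$ in total variation.

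For statement 2, put $R=\beta\log\Phi=\beta\log(K*\Phi^\beta)$. It satisfies (B1) by the same argument, and $F_\ell=R$ for all $\ell$. Letting $\ell\to\infty$ in statement 1 of Theorem 5 gives $\nabla R(x)=-(\beta-1)(x-m)/\sigma^2$. Substitution into the equation determines the constant. ∎

### E. Comments

- *The point that survives.* Let $\bar R$ be the concave envelope of $R$. Along the backward chain, Lemma 1 gives $m_\ell(x)=\mathbb EX_0$ and $\mathbb ER(X_0)\ge R_\ell(x)$. By Jensen's inequality, $\bar R(m_\ell(x))\ge R_\ell(x)$. In the setting of Corollary 4 with $\beta>1$, letting $\ell\to\infty$ in (17) yields
$$\bar R(m)\ge\max R-C\sigma\log(2/\sigma).$$
So $m$ nearly maximizes the concave envelope. Example 2 shows that it need not nearly maximize $R$.

- *What cannot be recovered.* Take two rewards satisfying the hypotheses of statement 2 of Theorem 5 with the same $m$, for instance two even rewards. Their laws at depth $\ell$ are within $O(1/B_\ell)$ in total variation. No test based on $o(B_\ell)$ independent samples can asymptotically tell them apart.

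- *The constant must depend on the data.* In Corollary 6, take $p_0=\frac12(\delta_z+\delta_{-z})$. For $a,b\ge0$ we have $a^\beta+b^\beta\le(a+b)^\beta\le2^{\beta-1}(a^\beta+b^\beta)$. By induction, $p_\ell$ is within a factor independent of $z$ of the equal mixture of $\mathcal N(\pm z,v_\ell I)$. At any fixed depth, its distance from the limiting Gaussian therefore tends to 1 as $|z|\to\infty$.

## VI. Conclusions and Extensions

We have determined how a cascade of passive Langevin and gradient algorithms transmits a reward in the averaged regime. At every depth, the learned reward lies between the two compositions of a heat flow and a Moreau envelope. With gains at most one, it survives any $o(\sigma^{-2})$ stages. With gains above one, it undergoes a cutoff at logarithmic depth, and the stationary laws eventually collapse to a Gaussian. An observer in a long cascade who is unsure of its predecessor's step size should therefore prefer a gain that is too small to one that is too large.

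**Extensions.** Three questions are not answered here. First, Theorem 2 takes its limits one stage at a time and gives no error bound for finite pools. Second, the proofs use the Gaussian form of the kernel, and the limiting shape for other kernels remains to be determined. Third, the estimates in Sec. V are not uniform as $\sigma\to0$ and $\beta\to1$ together. Uniform estimates would be a route to the same theorem for the logarithmic heat equation of [8].
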